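# Unbiased derivative estimation for general max-stable random fields and discontinuous performances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the derivatives, with respect to dependence parameters, of expected performances of a max-stable field observed at $M$ sites. Koch and Robert justified infinitesimal perturbation analysis (IPA) for the Smith field and differentiable performances, and the likelihood ratio method (LRM) for non-degenerate Brown–Resnick fields. For an arbitrary max-stable field, we show that the pathwise derivative exists in mean if and only if the spectral functions are differentiable in $L^1$. We deduce an IPA theorem that contains theirs. Under the same condition, we construct an unbiased estimator for discontinuous performances, such as the exceedance of an aggregate loss, which needs no density. We also determine exactly which Brown–Resnick models admit LRM, degenerate ones included. Each estimator is computed from one run of an exact simulation algorithm that draws $M$ spectral functions on average.

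## 1 Introduction

Premiums and risk measures for spatial extremes are often expectations of the form $R(\theta)=\mathbb E[H(Y_\theta)]$, where $Y_\theta$ collects the values of a max-stable field at $M$ sites of $\mathbb R^d$. The dependence parameter $\theta$ is usually estimated from few maxima, so one also wants the derivative of $R$. Two classical Monte Carlo methods estimate it without bias: IPA differentiates the simulated output, and LRM differentiates its law (Glasserman, 2003, Chapter 7).

Koch and Robert (2022) brought both methods to this setting. We follow the numbering of their arXiv version of November 2020. Their main result, Theorem 2, validates IPA for the Smith field with matrix $\Sigma$ when $H$ is differentiable and, for some $p>1$ and some neighbourhood $\mathcal V$,
$$\max_j\ \mathbb E\Big[\sup_{\Sigma\in\mathcal V}\big|Y_{\Sigma,j}\,\partial_jH(Y_\Sigma)\big|^p\Big]<\infty. \tag{1}$$
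Their Theorem 1 treats LRM for Brown–Resnick vectors having a density. It uses the score of that density, which involves a sum over all partitions of the sites. They ask for extensions to other fields, and for methods that work when neither IPA nor LRM does. A basic such case is the probability that a total loss exceeds a threshold under the Smith model. There the pathwise derivative is zero, and no density exists once $M>d+1$.

The related results known to us do not settle these questions. Dombry et al. (2017) prove differentiability in quadratic mean for max-stable models with a density, and Blanchet and Liu (2018) estimate such densities by simulation. Last (2014) differentiates Poisson functionals under absolutely continuous changes of intensity. Costacèque-Cecchi and Decreusefond (2025) and Hashorva (2025) obtain functional identities and distance bounds for max-stable laws. The estimators for discontinuous outputs of Peng et al. (2018) and Lakshtanov (2026) are built on a fixed finite vector of inputs with a smooth density.

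Our main contribution, Theorems 3–5, extends the IPA theorem of Koch and Robert in three ways. First, it covers general max-stable fields, under a condition on the spectral functions that is necessary and sufficient for pathwise differentiability in mean. Second, the supremum in (1) moves outside the expectation, and $H$ may have kinks. Third, $H$ may be discontinuous. In particular, every bounded monotone $H$ is covered at almost every point of any parameter segment. For the Smith field, we show that neither this null set nor the regularity exponent that we require can be removed or lowered.

Our second contribution concerns LRM. We give an estimator that uses no partition sums, and a necessary and sufficient condition for LRM to apply to a Brown–Resnick model.

Several ideas are borrowed. We use the extremal functions of Dombry and Éyi-Minko (2013) and the algorithm of Dombry et al. (2016). The LRM estimator combines the stopped scores of Glynn (1990) with the complete-data likelihood of Stephenson and Tawn (2005) and Huser et al. (2019). Conditioning before differentiating is smoothed perturbation analysis (Gong and Ho, 1987), and the variable that we integrate out obeys a Gamma law of the type found by Møller and Zuyev (1996).

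Section 2 presents the estimators, Section 3 applies them to aggregate losses, and Section 4 concludes. Proofs are gathered in the appendix. We equip $\mathbb R^M$ with the maximum norm and the parameter space $\mathbb R^L$ with the Euclidean norm. We write $\mathbf 1=(1,\dots,1)^\top$, and $G_n$ denotes a Gamma variable with shape $n$ and scale $1$. Directional derivatives are one-sided and taken in Hadamard's sense:
$$f'(x;w)=\lim_{t\downarrow0,\ \tilde w\to w}\frac{f(x+t\tilde w)-f(x)}t .$$
For Lipschitz $f$, one may take $\tilde w=w$. If $f'(x;w)$ exists for all $w$ and is linear in $w$, then $f$ is differentiable at $x$.

## 2 Stochastic derivative estimators

### 2.1 Max-stable vectors and their exact simulation

Let $\mathcal V\subset\mathbb R^L$ be an open ball centred at $\theta_0$, and let $\nu$ be a $\sigma$-finite measure on a standard Borel space $\mathcal C$ of marks. Let $\Pi=\{(U_i,C_i)\}$ be a Poisson process with intensity $\mu=u^{-2}\mathrm du\,\nu(\mathrm dc)$. For $\theta\in\mathcal V$, let the spectral functions $z_{\theta,1},\dots,z_{\theta,M}$ be probability densities with respect to $\nu$, and set
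$$Y_{\theta,j}=\bigvee_i U_i\,z_{\theta,j}(C_i),\qquad V_\theta(y)=\int\max_j\frac{z_{\theta,j}}{y_j}\,\mathrm d\nu .$$
Then $\mathbb P(Y_\theta\le y)=e^{-V_\theta(y)}$. Every max-stable field with standard Fréchet margins has this form at sites $s_1,\dots,s_M$ (de Haan, 1984). Other margins are absorbed into the Borel function $H$. We mostly work on the logarithmic scale:
$$X_\theta=\log Y_\theta,\qquad h(x)=H(e^{x_1},\dots,e^{x_M}),\qquad R(\theta)=\mathbb E[h(X_\theta)].$$
The subscript $\theta$ is dropped when $\theta=\theta_0$.

The maximum at site $j$ is almost surely (a.s.) attained by a single point of $\Pi$. We call it the *winner* at $j$ and denote its mark by $C^*_{\theta,j}$. Let $K$ be the number of distinct winners, and let $T=\sum_j1/Y_j$.

The algorithm of Dombry et al. (2016) starts from $y=0$. At step $j=1,\dots,M$, it takes a new Poisson process $\zeta_1>\zeta_2>\cdots$ with intensity $\zeta^{-2}\mathrm d\zeta$. For $n=1,2,\dots$, as long as $\zeta_n>y_j$, it does the following.

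- Draw a mark $c$ with density $z_j$, and put $u=\zeta_n/z_j(c)$.
- If $uz_i(c)<y_i$ for all $i<j$, accept $(u,c)$ and replace $y$ by $y\vee uz(c)$. Otherwise reject $(u,c)$.

The accepted points are distributed as the winners, and the final $y$ as $Y$. We denote by $c_1,\dots,c_N$ all the marks drawn, whether accepted or rejected. One has $\mathbb E[N]=M$.

### 2.2 Likelihood ratio method

#### 2.2.1 General methodology

Suppose that $z_{\theta,j}=g_\theta\bar z_j$, where $\bar z_j$ does not depend on $\theta$, and $g_\theta(c)>0$ is $C^1$ in $\theta$ for each $c$. The law of $Y_\theta$ is unchanged if we use the spectral functions $\bar z_j$ and the mark measure $g_\theta\nu$. Let $\mathbb E_\theta$ refer to the algorithm run in this representation, and put $r_\theta=\nabla_\theta\log g_\theta$.

**Theorem 1.** *Assume that, for some finite $p,q>1$ with $1/p+1/q<1$,*
$$\sup_{\theta\in\mathcal V}\mathbb E|H(Y_\theta)|^p<\infty,\qquad \sup_{\theta\in\mathcal V}\max_j\int\|r_\theta\|^q\,\bar z_jg_\theta\,\mathrm d\nu<\infty .$$
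*Then $R$ is $C^1$ on $\mathcal V$, and*
$$\nabla R(\theta)=\mathbb E_\theta\Big[H(Y)\sum_{n=1}^Nr_\theta(c_n)\Big]. \tag{2}$$

#### 2.2.2 The case of the Brown–Resnick random field

Let $W_\theta$ be a centred Gaussian field with stationary increments and semivariogram $\gamma_\theta$. Assume that each $\gamma_\theta(s_j-s_k)$ is $C^1$ in $\theta$. Let $Q_\theta$ be the Gaussian law of
$$\big(W_\theta(s_j)-W_\theta(s_1)-\gamma_\theta(s_j-s_1)\big)_{j=2,\dots,M}.$$
Its support $\mathcal A_\theta$ is an affine subspace of $\mathbb R^{M-1}$. The Brown–Resnick vector is obtained with the mark measure $Q_\theta$ and $\bar z(c)=(1,e^{c_2},\dots,e^{c_M})$ (Kabluchko et al., 2009).

**Theorem 2.** *The following statements are equivalent.*

*(a) $\mathcal A_\theta$ is the same for all $\theta\in\mathcal V$.*

*(b) $R$ is continuous on $\mathcal V$ whenever $H$ is the indicator of a Borel set.*

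*(c) $R$ is $C^1$ on $\mathcal V$ whenever $\sup_{\mathcal V}\mathbb E|H(Y_\theta)|^p<\infty$ for some $p>1$.*

*When they hold, (2) is valid for every $H$ as in (c), with $g_\theta$ the density of $Q_\theta$ on the common support.*

Koch and Robert treat the case $\mathcal A_\theta=\mathbb R^{M-1}$, under an integrability condition on $H$ that is not comparable with ours. In (2), their sum over partitions is replaced by $N$ quadratic polynomials, and no Gaussian distribution function is evaluated.

The Smith field has $\gamma(s)=s^\top\Sigma^{-1}s/2$ and $W(s)$ linear in $s$. For it, (a) says that $s\mapsto s^\top(\Sigma_\theta^{-1}-\Sigma_{\theta_0}^{-1})s$ agrees on the sites with an affine function, for each $\theta$. For example, if $\Sigma_\theta=\theta I$, then LRM applies exactly when the sites lie on a common sphere. Their number is irrelevant, so a density need not exist.

### 2.3 Infinitesimal perturbation analysis

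#### 2.3.1 General methodology

We use two conditions.

**(S0)** Each map $\theta\mapsto z_{\theta,j}\in L^1(\nu)$ is differentiable at $\theta_0$. Its derivative is denoted by $\dot z_j$.

**(S)** These maps are differentiable at every $\theta\in\mathcal V$, and $J_1<\infty$, where
$$J_q=\sup_{\theta\in\mathcal V}\max_j\int_{\{z_{\theta,j}>0\}}\Big\|\frac{\dot z_{\theta,j}}{z_{\theta,j}}\Big\|^qz_{\theta,j}\,\mathrm d\nu .$$

Let $D_\theta$ be the $M\times L$ matrix with rows
$$D_{\theta,j}=\frac{\dot z_{\theta,j}}{z_{\theta,j}}\big(C^*_{\theta,j}\big),$$
and let $\|D_\theta\|=\max_j\|D_{\theta,j}\|$.

**Theorem 3.** *The following statements are equivalent.*

*(a) Condition (S0) holds.*

*(b) The map $\theta\mapsto X_\theta$ is differentiable at $\theta_0$ in $L^1(\mathbb P)$.*

*(c) The map $\theta\mapsto h(X_\theta)$ is differentiable at $\theta_0$ in $L^1(\mathbb P)$ for every $C^1$ function $h$ with bounded gradient.*

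*When they hold, the derivative in (b) is $D$. Moreover, $D_j$ is independent of $Y_j$ and has the law of $\dot z_j/z_j$ under $z_j\nu$.*

Thus the pathwise derivative at a site is distributed as the score of the spectral function. In particular, its covariance matrix is the Fisher information of the family $(z_{\theta,j})_\theta$, when that is finite.

To allow for growth and kinks, put
$$\operatorname{lip}h(x)=\limsup_{\tilde x\to x}\frac{|h(\tilde x)-h(x)|}{\|\tilde x-x\|}.$$
This is finite everywhere if $h$ is locally Lipschitz or differentiable. In the latter case it equals $\sum_j|y_j\partial_jH(y)|$ at $y=e^x$.

**Theorem 4.** *Assume (S). Suppose that $\operatorname{lip}h$ is finite everywhere, that $\mathbb E|h(X)|<\infty$, and that the family $\{\operatorname{lip}h(X_\theta)\,\|D_\theta\|:\theta\in\mathcal V\}$ is uniformly integrable. Let $v\in\mathbb R^L$. If $h'(X;Dv)$ exists a.s., then*
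$$R'(\theta_0;v)=\mathbb E[h'(X;Dv)].$$
*If $h$ is a.s. differentiable at $X$, then $R$ is differentiable at $\theta_0$, and*
$$\nabla R(\theta_0)=\mathbb E\Big[\sum_{j=1}^MY_j\,\partial_jH(Y)\,D_j\Big]. \tag{3}$$
*The uniform integrability holds if $\sup_{\mathcal V}\mathbb E[\operatorname{lip}h(X_\theta)^p]<\infty$ and $J_q<\infty$, with $1/p+1/q<1$. If $h$ is Lipschitz, then (S0) can replace both (S) and the uniform integrability.*

#### 2.3.2 The cases of the Smith, Brown–Resnick and extremal $t$ random fields

For the Smith field (Smith, 1990), $\nu$ is Lebesgue measure on $\mathbb R^d$, and $z_{\theta,j}$ is the $\mathcal N(s_j,\Sigma_\theta)$ density. For the other two fields, $\nu$ is the standard Gaussian law on some $\mathbb R^m$.

- For the Brown–Resnick field, $z_{\theta,j}(c)=\exp(a_{\theta,j}^\top c-a_{\theta,j}^\top a_{\theta,j}/2)$.
- For the extremal $t$ field with fixed index $\alpha>0$ (Opitz, 2013), $z_{\theta,j}(c)$ is proportional to $(a_{\theta,j}^\top c)_+^\alpha$, where the $a_{\theta,j}$ are Euclidean unit vectors.

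We assume that $\Sigma_\theta$ and $a_{\theta,j}$ are $C^1$ in $\theta$. For instance, the $a_{\theta,j}$ may be the rows of the Cholesky factor of a positive definite $C^1$ covariance matrix.

**Proposition 1.** *After shrinking $\mathcal V$, all three models satisfy (S). With $c=C_j^*$, the $l$-th entry of $D_j$ is, respectively,*
$$\tfrac12\operatorname{tr}\big[\{\Sigma^{-1}(s_j-c)(s_j-c)^\top\Sigma^{-1}-\Sigma^{-1}\}\partial_l\Sigma\big],\qquad (c-a_j)^\top\partial_la_j,\qquad \alpha\,\frac{c^\top\partial_la_j}{c^\top a_j}.$$
*In the first two models, $J_q<\infty$ for all $q$. In the third, $J_q<\infty$ for $q<\alpha+1$, while $\mathbb E\|D_j\|^{\alpha+1}=\infty$ unless $\dot a_j=0$.*

Condition (1) therefore implies the hypotheses of Theorem 4, so Theorem 2 of Koch and Robert is a special case. The same conclusion now holds for Brown–Resnick fields. For the Schlather field, where $\alpha=1$, a non-zero pathwise derivative $D_j$ is unbiased but has infinite variance in this representation.

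### 2.4 Discontinuous performances

#### 2.4.1 General methodology

Multiplying all the $U_i$ by one factor moves $X$ along $\mathbf 1$. In this direction $X$ always has a smooth conditional law, even when its joint law is singular. For bounded $h$, this leads us to the smoothed functions
$$h_n(x)=\mathbb E\big[h(x-(\log G_n)\mathbf 1)\big],\qquad n\ge1 .$$

**Theorem 5.** *Assume (S0). Let $h$ be bounded and Borel. Suppose that each $h_n$ is Lipschitz, with a constant $\lambda_n$ that grows at most polynomially in $n$. Let $v\in\mathbb R^L$, and suppose that, a.s., $h_n'(X+a\mathbf 1;Dv)$ exists for all $n$ and all rational $a$. Then, a.s., it exists for all real $a$, and*
$$R'(\theta_0;v)=\mathbb E[\Psi],\qquad\text{where}\quad \Psi=h_N'\big(X+(\log T)\mathbf 1;\,Dv\big). \tag{4}$$
*If, a.s., each $h_n$ is differentiable at $X+a\mathbf 1$ for all rational $a$, then $R$ is differentiable at $\theta_0$.*

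Monotonicity alone gives the Lipschitz hypothesis, and it gives the remaining hypothesis almost everywhere.

**Corollary 1.** *Let $h$ be bounded, Borel and non-decreasing in each coordinate. Put $\omega=\sup h-\inf h$, and assume (S).*

*(i) One can take $\lambda_n=\omega\sqrt{n/(2\pi)}$, and $R$ is Lipschitz on $\mathcal V$.*

*(ii) On any segment in $\mathcal V$ with direction $v$, Theorem 5 applies at almost every point.*

*(iii) If it applies at $\theta_0$ and $\|v\|=1$, then $\mathbb E[\Psi^2]\le\omega^2\,\mathbb E[T\|D\|^2]/(2\pi)$. This is finite if $J_2<\infty$. For the Smith field, it is at most $C\omega^2M\log^2(M+1)$, where $C$ depends neither on $h$, nor on $M$, nor on the sites.*

The estimator is explicit for events. Let $h$ be the indicator of an increasing Borel set $A\ne\emptyset,\mathbb R^M$, and put $\rho(x)=\sup\{a:x-a\mathbf 1\in A\}$. This function is finite and 1-Lipschitz, and it satisfies $\rho(x+a\mathbf 1)=\rho(x)+a$. We have $h_n(x)=\mathbb P(\log G_n\le\rho(x))$. So Theorem 5 applies whenever $\rho'(X;Dv)$ exists a.s., and then
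$$\Psi=\frac{\tau^Ne^{-\tau}}{(N-1)!}\,\rho'(X;Dv),\qquad \tau=Te^{\rho(X)}. \tag{5}$$

#### 2.4.2 The case of the Smith random field

The following result shows that the restrictions above are needed.

**Proposition 2.** *Consider the Smith field with $\theta=\Sigma$ and with distinct, affinely dependent sites. Affine dependence is automatic if $M>d+1$. At every $\Sigma_0$, the following hold.*

*(i) For some indicator function $H$, the function $R$ is discontinuous.*

*(ii) For each $\alpha\in(0,1)$, there is a bounded $\alpha$-Hölder function $h$, with $h_n=h$ for all $n$, such that $R$ has unbounded difference quotients.*

*(iii) For the indicator of some increasing set, $R$ is not differentiable.*

By (i), no likelihood ratio formula can hold for all bounded $H$. By (ii), "Lipschitz" cannot be weakened to "Hölder" in Theorem 5. By (iii), "almost every" cannot be strengthened to "every" in Corollary 1.

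## 3 Application to risk assessment

We take the power damage function used by Koch and Robert for wind losses, with arbitrary generalized extreme-value margins. The total cost is $\Lambda(X_\theta)$, where
$$\Lambda(x)=\sum_{j=1}^M\Lambda_j(x_j),\qquad \Lambda_j(x_j)=\kappa_j\Big(\eta_j+\sigma_j\frac{e^{\xi_jx_j}-1}{\xi_j}\Big)_+^\beta .$$
Here $\kappa_j,\sigma_j>0$ and $\beta>1$, and the fraction is read as $x_j$ if $\xi_j=0$. Fix a threshold $t$ with $\inf\Lambda<t<\sup\Lambda$. Let $x^*$ be the unique point of the line $X+\mathbb R\mathbf 1$ at which $\Lambda=t$, and put $\tau=\sum_je^{-x_j^*}$.

**Proposition 3.** *(i) For any max-stable model satisfying (S0), the exceedance probability is differentiable at $\theta_0$, and*
$$\nabla_\theta\,\mathbb P(\Lambda(X_\theta)>t)\big|_{\theta_0}=\mathbb E\bigg[\frac{\tau^Ne^{-\tau}}{(N-1)!}\ \frac{\sum_j\Lambda_j'(x_j^*)D_j}{\sum_j\Lambda_j'(x_j^*)}\bigg].$$

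*(ii) For the Smith and Brown–Resnick models of Proposition 1, if $\beta\xi_j<1$ for all $j$, then the stop-loss premium is differentiable at $\theta_0$, and*
$$\nabla_\theta\,\mathbb E\big[(\Lambda(X_\theta)-t)_+\big]\big|_{\theta_0}=\mathbb E\Big[1_{\{\Lambda(X)>t\}}\sum_j\Lambda_j'(X_j)D_j\Big].$$

One replication in (i) costs one run of the algorithm and one scalar root search. The condition in (ii) is exactly the finiteness of the mean cost. Neither performance is differentiable, so neither is covered by the IPA theorem of Koch and Robert.

## 4 Discussion

Differentiability in $L^1$ of the spectral functions characterizes pathwise differentiability in mean. Combined with smoothing along $\mathbf 1$, it also yields unbiased estimators for discontinuous performances. For Brown–Resnick fields, LRM is available exactly when the support of the Gaussian marks does not move.

Theorem 3 concerns a given spectral representation. Different representations of one model give estimators with different variances, and we have not tried to find the best one. We have also not treated functionals of infinitely many sites, or compared the estimators numerically.

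## Appendix A. Proofs of the main results

We use the Scheffé–Riesz lemma: if $f_n\to f$ in measure and $\|f_n\|_1\to\|f\|_1<\infty$, then $f_n\to f$ in $L^1$.

### A.1 Preliminary lemmas

Let $\Pi^+$ be the set of winners. Let $\mathcal S_k$ be the set of tuples $(u_i,c_i)_{i\le k}$ with three properties: $y=\bigvee_iu_iz(c_i)$ has positive coordinates; each coordinate is attained by exactly one point; and each point attains some coordinate.

The first lemma is essentially known. See Dombry and Éyi-Minko (2013) for (i) and (ii), Dombry et al. (2018) for the concurrence probability behind (iii), and Cooley et al. (2006) for the madogram identity in (iv).

**Lemma 1.** *(i) On $\{K=k\}$, the winners, listed in random order, have density $e^{-V(y)}/k!$ with respect to $\mu^k$ on $\mathcal S_k$.*

*(ii) The mark $C_j^*$ has density $z_j$ and is independent of $Y_j$.*

*(iii) For measurable $B$, $\ \mathbb P(K=1,\,C_1^*\in B)\ge\int_B\min_jz_j\,\mathrm d\nu\big/\int\max_jz_j\,\mathrm d\nu$.*

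*(iv) Let $Y_f$ and $Y_{\tilde f}$ be built from $\Pi$ and two densities $f,\tilde f$, and let $\delta=\|f-\tilde f\|_1$. They have the same winner with probability at least $1-\delta$, and*
$$\mathbb E|\log Y_f-\log Y_{\tilde f}|=2\log(1+\delta/2).$$

*Proof.* The positive values $U_iz_j(C_i)$ form a Poisson process with intensity $\zeta^{-2}\mathrm d\zeta$, so each maximum is attained exactly once. A tuple of points of $\Pi$ lying in $\mathcal S_k$ is the set of winners exactly when no other point satisfies $uz_j(c)\ge y_j$ for some $j$. That region has $\mu$-measure $V(y)$. The multivariate Mecke equation (Last and Penrose, 2018, Theorem 4.4) gives (i).

For (ii), apply (i) to site $j$ alone and substitute $\zeta=uz_j(c)$.

For (iii), take $k=1$ and integrate out $u$. This gives $\int_B\nu(\mathrm dc)/V(z(c))$, restricted to $\{\min_jz_j>0\}$. Now use $V(z(c))\le\int\max_jz_j\,\mathrm d\nu/\min_jz_j(c)$.

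For (iv), part (iii) gives the lower bound $(1-\delta/2)/(1+\delta/2)\ge1-\delta$. The variable $Y_f\vee Y_{\tilde f}$ is Fréchet with scale $\|f\vee\tilde f\|_1=1+\delta/2$. The identity follows from $|a-b|=2(a\vee b)-a-b$. ∎

Let $\mathcal G$ be the $\sigma$-field generated by the rescaled winners $\{(V(Y)U_i,C_i):(U_i,C_i)\in\Pi^+\}$. The following are $\mathcal G$-measurable: $K$, $D$, the ratio $T/V(Y)\in[1,M]$, and the vectors $X+(\log V(Y))\mathbf 1$ and $X+(\log T)\mathbf 1$.

**Lemma 2.** *(i) Given $\mathcal G$, $V(Y)$ has the law of $G_K$.*

*(ii) Given the winners, the rejected marks form a Poisson process with intensity $\big(\sum_jz_j/Y_j-\max_jz_j/Y_j\big)\nu$.*

*(iii) Given $\mathcal G$ and $N$, $T$ has the law of $G_N$. Each moment $\mathbb E[N^a\mid\mathcal G]$, $a>0$, is bounded by a constant depending only on $a$ and $M$.*

*Proof.* (i) Multiplying all the $u_i$ by $b$ preserves $\mathcal S_k$, divides $V(y)$ by $b$, and multiplies the $\mu^k$-measure of a set by $b^{-k}$. For a bounded scale-invariant $F\ge0$, it follows that
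$$\int_{\mathcal S_k}F\,1_{\{V(y)\le r\}}\,\mathrm d\mu^k=r^k\int_{\mathcal S_k}F\,1_{\{V(y)\le1\}}\,\mathrm d\mu^k .$$
These integrals are finite by Lemma 1(i). By the same lemma, the law of $V(Y)$ on $\{K=k\}$, weighted by $F$, is proportional to $r^{k-1}e^{-r}\mathrm dr$. This proves (i).

(ii) The candidates at step $j$ form a Poisson process with intensity $\mu$ on $\{z_j>0\}$. Split it into its parts inside and outside
$$O_j=\{(u,c):uz_i(c)<Y_i\text{ for all }i<j\}.$$
Given the earlier steps, the two parts are independent Poisson processes. The accepted points depend only on the inside parts. They are distributed as $\Pi^+$ because, by the Mecke argument above, the points of $\Pi$ other than the winners at sites $i<j$ are conditionally Poisson with intensity $\mu$ on $O_j$.

The points rejected at step $j$ are those outside $O_j$ with $uz_j(c)>Y_j$. Summing over $j$, the conditional intensity of the rejected points is
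$$\Big(\sum_j1_{\{uz_j(c)>Y_j\}}-\max_j1_{\{uz_j(c)>Y_j\}}\Big)\mu .$$
Integrating out $u$ gives (ii).

(iii) Put $b=T/V(Y)$. By (ii), given the winners, $N-K$ is Poisson with mean $(b-1)V(Y)$. By (i) and Bayes' formula, the density of $V(Y)$ given $\mathcal G$ and $N$ is proportional to
$$r^{K-1}e^{-r}\cdot r^{N-K}e^{-(b-1)r}=r^{N-1}e^{-br}.$$
So $T=bV(Y)$ has the law of $G_N$. Finally, given $\mathcal G$, $N-K$ is stochastically dominated by a Poisson variable with random mean $MG_M$. ∎

The third lemma is a standard interchange criterion.

**Lemma 3.** *Let $\pi_\theta$ be positive probability densities on a measure space, pointwise $C^1$ in $\theta\in\mathcal V$. Let $F$ be integrable under each of them. Suppose that $\psi_\theta=F\,\nabla\log\pi_\theta$ satisfies $\sup_\theta\int\|\psi_\theta\|^r\pi_\theta<\infty$ for some $r>1$. Then $\theta\mapsto F\pi_\theta$ is $C^1$ in $L^1$, with derivative $\psi_\theta\pi_\theta$.*

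*Proof.* Truncate the coordinates of $\psi_\theta$ to $[-b,b]$. The product of the truncation with $\pi_\theta$ is continuous in $L^1$, by Scheffé's lemma and dominated convergence. The truncation error in $L^1$ is $O(b^{1-r})$, uniformly in $\theta$. Hence $\theta\mapsto\psi_\theta\pi_\theta$ is continuous in $L^1$. Integrate the pointwise derivative along segments and apply Fubini's theorem. ∎

### A.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Lemma 3, applied on $\{\bar z_j>0\}$ with $F=1$, shows that $\theta\mapsto\bar z_jg_\theta$ is $C^1$ in $L^1(\nu)$. Hence $V_\theta(y)$ is $C^1$ in $\theta$, and
$$\int r_\theta\bar z_jg_\theta\,\mathrm d\nu=0,\qquad \nabla_\theta V_\theta(y)=\int\max_j\frac{\bar z_j}{y_j}\,r_\theta g_\theta\,\mathrm d\nu . \tag{6}$$
In particular, $\|\nabla_\theta V_\theta(Y)\|\le CT$, uniformly in $\theta$.

In the representation with spectral functions $\bar z_j$, the sets $\mathcal S_k$ do not depend on $\theta$. By Lemma 1(i), the winners have density $\pi_\theta=e^{-V_\theta(y)}\prod_ig_\theta(c_i)$ with respect to $\sum_k\mu^k/k!$ on the union of these sets. Thus
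$$\nabla\log\pi_\theta=\sum_{\text{winners}}r_\theta(C_i)-\nabla_\theta V_\theta(Y).$$
Its norm is at most $\sum_j\|r_\theta(C_j^*)\|+CT$. This is bounded in $L^q$ uniformly in $\theta$, by Lemma 1(ii) and because each $1/Y_j$ is standard exponential. Hölder's inequality and Lemma 3 with $F=H$ show that $R$ is $C^1$, with $\nabla R=\mathbb E_\theta[H(Y)\nabla\log\pi_\theta]$.

By Lemma 2(ii) and (6), the sum of $r_\theta$ over the rejected marks has conditional mean $-\nabla_\theta V_\theta(Y)$ given the winners. The corresponding sum of norms has conditional mean at most $CT$, and $\mathbb E_\theta[|H(Y)|T]<\infty$. This gives (2). ∎

*Proof of Theorem 2.* Assume (a). In affine coordinates on the common support, $Q_\theta$ is a non-degenerate Gaussian law with $C^1$ mean and covariance. Its score is a quadratic polynomial, and $\bar z_jQ_\theta$ is again Gaussian. So the second condition of Theorem 1 holds locally for every $q$, which gives (c) and (2). Clearly (c) implies (b).

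Suppose that (a) fails. As $\mathcal V$ is connected, there are $\theta_n\to\theta\in\mathcal V$ with $\mathcal A_{\theta_n}\ne\mathcal A_\theta$. The rank of a matrix is lower semicontinuous, so $\dim\mathcal A_{\theta_n}\ge\dim\mathcal A_\theta$ for large $n$. Then $\mathcal A_{\theta_n}\not\subset\mathcal A_\theta$, and therefore $Q_{\theta_n}(\mathcal A_\theta)=0$.

Put $\Xi(y)=(\log(y_j/y_1))_{j\ge2}$ and $B_\delta=\{c:0<\operatorname{dist}(c,\mathcal A_\theta)<\delta\}$. When there is a single winner, $\Xi(Y_{\theta_n})$ is its mark. Apply Lemma 1(iii), and then the weak convergence $Q_{\theta_n}\to Q_\theta$ on the open set $B_\delta\cup\mathcal A_\theta$. For every $\delta>0$, we obtain
$$\liminf_n\mathbb P(\Xi(Y_{\theta_n})\in B_\delta)\ge\frac1M\int\min_j\bar z_j\,\mathrm dQ_\theta>0 .$$
But $\mathbb P(\Xi(Y_\theta)\in B_\delta)\to0$ as $\delta\downarrow0$. So (b) fails for $H=1_{B_\delta}\circ\Xi$ with $\delta$ small. ∎

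### A.3 Proof of Theorem 3

From now on, $\theta_n=\theta_0+t_nv_n$ with $t_n\downarrow0$ and $v_n\to v$, and $\Delta_n=(X_{\theta_n}-X)/t_n$. A map on $\mathcal V$ is differentiable at $\theta_0$ if and only if its difference quotients along all such sequences converge to a linear function of $v$.

Fix $j$. Write $f=z_j$, $C=C_j^*$ and $f_n=(z_{\theta_n,j}-f)/t_n$. By Lemma 1(iv), either of (a) and (b) implies $\|z_{\theta_n,j}-f\|_1=O(t_n)$. Since $2\log(1+\delta/2)=\delta+O(\delta^2)$, the same lemma gives
$$\mathbb E|\Delta_{n,j}|-\|f_n\|_1\to0 . \tag{7}$$
With probability tending to one, the winner at $j$ is the same for $\theta_n$ and $\theta_0$. On that event,
$$\Delta_{n,j}=t_n^{-1}\log\big(1+t_nf_n(C)/f(C)\big). \tag{8}$$
So if either $\Delta_{n,j}$ or $f_n(C)/f(C)$ converges in probability, both do, to the same limit.

*(a) implies (b).* On $\{f=0\}$ we have $f_n\ge0$. Using both $v$ and $-v$, we find that $\dot z_j=0$ almost everywhere there. By Lemma 1(ii), $f_n(C)/f(C)\to D_jv$ in mean, and $\mathbb E|D_jv|=\|\dot z_jv\|_1$. By (8), $\Delta_{n,j}\to D_jv$ in probability. By (7), $\mathbb E|\Delta_{n,j}|\to\mathbb E|D_jv|$. The Scheffé–Riesz lemma gives convergence in mean. The last assertion of the theorem follows from Lemma 1(ii).

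*(b) implies (a).* By (8), each partial derivative of $X_{\theta,j}$ is a limit in probability of functions of $C$. The derivative therefore equals $\phi(C)$ for some measurable row vector $\phi$. Along any sequence as above, $f_n/f\to\phi v$ in $f\nu$-measure. Also, (7) gives $\|f_n\|_1\to\|f\phi v\|_1$. By Fatou's lemma,
$$\liminf_n\int_{\{f>0\}}|f_n|\,\mathrm d\nu\ge\|f\phi v\|_1 .$$
Hence $\int_{\{f=0\}}|f_n|\,\mathrm d\nu\to0$ and $\int_{\{f>0\}}|f_n|\,\mathrm d\nu\to\|f\phi v\|_1$. The Scheffé–Riesz lemma, applied under $f\nu$, now yields $f_n\to f\phi v$ in $L^1(\nu)$.

*(b) is equivalent to (c).* Assume (b). Let $h$ be Lipschitz, and suppose that $h'(X;Dv)$ exists a.s. The quotients $(h(X_{\theta_n})-h(X))/t_n$ converge in probability to $h'(X;Dv)$. They are bounded by a multiple of $\|\Delta_n\|$, which is uniformly integrable, so they converge in mean. This proves (c). For the converse, take the coordinate functions for $h$. ∎

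### A.4 Proofs of Theorem 4 and Proposition 1

**Lemma 4.** *Assume (S), and let $\theta(t)=\theta(0)+tv$, $0\le t\le b$, be a segment in $\mathcal V$. There is a measurable process $(\dot X_t)$ with $\dot X_t=D_{\theta(t)}v$ a.s. for almost every $t$, such that*
$$\tilde X_t=X_{\theta(0)}+\int_0^t\dot X_s\,\mathrm ds$$
*has absolutely continuous paths and equals $X_{\theta(t)}$ a.s. for each $t$.*

*Proof.* By Theorem 3, $t\mapsto X_{\theta(t)}$ is everywhere differentiable in $L^1(\mathbb P)$, with derivative of norm at most $MJ_1\|v\|$. This derivative is a bounded pointwise limit of continuous maps, so it is Bochner integrable. Testing against bounded random variables shows that the increments of the map are the integrals of its derivative. Take a jointly measurable representative of the derivative. ∎

*Proof of Theorem 4.* The Lipschitz case was proved at the end of Section A.3. For the general case, we first recall why every absolutely continuous path $\gamma$ satisfies
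$$|h(\gamma_b)-h(\gamma_0)|\le\int_0^b\operatorname{lip}h(\gamma_t)\,\|\dot\gamma_t\|\,\mathrm dt . \tag{9}$$
We may parametrize by arc length and assume that $g=\operatorname{lip}h\circ\gamma$ is integrable. By the Vitali–Carathéodory theorem (Rudin, 1987, Theorem 2.25), there is a lower semicontinuous $\tilde g>g$ with $\int\tilde g\le\int g+\varepsilon$. The two continuous functions $t\mapsto\int_0^t\tilde g\pm h(\gamma_t)$ have positive lower right Dini derivatives everywhere, so they are non-decreasing. Letting $\varepsilon\downarrow0$ gives (9).

Apply (9) to the path given by Lemma 4 for the segment from $\theta_0$ to $\theta_n$. Almost surely,
$$\frac{|h(X_{\theta_n})-h(X)|}{t_n}\le\frac1{t_n}\int_0^{t_n}\operatorname{lip}h(\tilde X_t)\,\|\dot X_t\|\,\mathrm dt .$$
For almost every $t$, the integrand is a.s. at most $\|v_n\|$ times a member of the uniformly integrable family. Averages of such a family are uniformly integrable, by de la Vallée-Poussin's criterion and Jensen's inequality. So the difference quotients are uniformly integrable.

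By Theorem 3, $\Delta_n\to Dv$ in probability, so the quotients converge in probability to $h'(X;Dv)$. They therefore converge in mean, which gives the directional formula. If $h$ is a.s. differentiable at $X$, the limit is linear in $v$, and (3) follows. Finally, $\mathbb E\|D_\theta\|^q\le MJ_q$ by Theorem 3. Hölder's inequality then gives the sufficient condition for uniform integrability. ∎

*Proof of Proposition 1.* In the first two models, $z_{\theta,j}$ is positive and pointwise $C^1$ in $\theta$, with the stated score. This score is a polynomial in $c$ with locally bounded coefficients, and $z_{\theta,j}\nu$ is Gaussian. So all its moments are locally bounded, and Lemma 3 gives (S).

For the third model, write a unit vector close to $a$ as $\tilde a=a\cos\vartheta+b\sin\vartheta$, where $b\perp a$ is a unit vector. Write $(a^\top c,b^\top c)=(r\cos u,r\sin u)$. Under $\nu$, the angle $u$ is uniform and independent of $r$. We have $(\tilde a^\top c)_+^\alpha=r^\alpha f(u-\vartheta)$, where $f=(\cos)_+^\alpha$ is absolutely continuous on the circle. Hence $\|f(\cdot-\vartheta)-f+\vartheta f'\|_1=o(\vartheta)$. Since $\vartheta b=\tilde a-a+O(\vartheta^2)$, this gives
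$$(\tilde a^\top c)_+^\alpha=(a^\top c)_+^\alpha+\alpha(a^\top c)^{\alpha-1}1_{\{a^\top c>0\}}(\tilde a-a)^\top c+o(\vartheta)$$
in $L^1(\nu)$, uniformly in $b$. The chain rule gives differentiability and the stated score.

Under $z_j\nu$, the variable $a_j^\top c$ has density proportional to $t^\alpha e^{-t^2/2}$ on $(0,\infty)$. It is independent of the centred Gaussian vector $c^\top\dot a_j$, because $a_j^\top\dot a_j=0$. Its moment of order $-q$ is finite exactly when $q<\alpha+1$. This proves (S) and the moment assertions. ∎

### A.5 Proofs of Theorem 5 and Corollary 1

*Proof of Theorem 5.* The density of $\log G_n$ is $k_n(u)=\exp(nu-e^u)/(n-1)!$. It satisfies $k_n'=n(k_n-k_{n+1})$. Since $h_n(x+a\mathbf 1)=\int h(x-u\mathbf 1)k_n(u+a)\,\mathrm du$, we have
$$\partial_ah_n(x+a\mathbf 1)=\int h(x-u\mathbf 1)\,k_n'(u+a)\,\mathrm du=n\,(h_n-h_{n+1})(x+a\mathbf 1). \tag{10}$$
Define
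$$q_n(a,t,w)=\frac{h_n(X+a\mathbf 1+tw)-h_n(X+a\mathbf 1)}t .$$
Then $|q_n|\le\lambda_n\|w\|$, and (10) gives
$$|q_n(a,t,w)-q_n(\tilde a,t,w)|\le n(\lambda_n+\lambda_{n+1})\,\|w\|\,|a-\tilde a| . \tag{11}$$
So the existence of the limit as $t\downarrow0$ passes from rational $a$ to real $a$. Linearity of the limit in $w$ passes in the same way.

*Step 1: a formula in terms of $K$ and $V(Y)$.* The pair $(Y,Y_{\theta_n})$ is a max-stable vector of dimension $2M$ built from $\Pi$. Let $K_n\le2M$ be its number of winners, and let
$$a_n=\log\int\max_j\Big(\frac{z_j}{Y_j}\vee\frac{z_{\theta_n,j}}{Y_{\theta_n,j}}\Big)\mathrm d\nu .$$
Apply Lemma 2(i) to this vector. Both $X+a_n\mathbf 1$ and $X_{\theta_n}+a_n\mathbf 1$ are functions of its rescaled winners. Given these, $a_n$ has density $k_{K_n}$. Consequently,
$$\frac{R(\theta_n)-R(\theta_0)}{t_n}=\mathbb E\big[q_{K_n}(a_n,t_n,\Delta_n)\big]. \tag{12}$$

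By Lemma 1(iv), $\mathbb P(K_n=K)\to1$. Moreover,
$$0\le e^{a_n}-V(Y)\le\sum_j\Big\|\frac{z_{\theta_n,j}}{Y_{\theta_n,j}}-\frac{z_j}{Y_j}\Big\|_{L^1(\nu)}\to0\quad\text{in probability.}$$
By Theorem 3, $\Delta_n\to Dv$ in mean. Together with (11), these facts show that the integrand in (12) converges in probability to $h_K'(X+(\log V(Y))\mathbf 1;Dv)$. It is bounded by $\max_{k\le2M}\lambda_k\,\|\Delta_n\|$, which is uniformly integrable. Hence
$$R'(\theta_0;v)=\mathbb E\big[h_K'(X+(\log V(Y))\mathbf 1;Dv)\big]. \tag{13}$$

*Step 2: replacing $(K,V(Y))$ by $(N,T)$.* Recall that $D$ is $\mathcal G$-measurable. Parts (i) and (iii) of Lemma 2 give, for each $t>0$,
$$\mathbb E\big[q_K(\log V(Y),t,Dv)\big]=\frac{\mathbb E[h(X+tDv)-h(X)]}t=\mathbb E\big[q_N(\log T,t,Dv)\big].$$
As $t\downarrow0$, the left side tends to (13) by dominated convergence. The integrand on the right is bounded by $\lambda_N\|Dv\|$. This is integrable, because $\mathbb E[\lambda_N\mid\mathcal G]$ is bounded by Lemma 2(iii). So the right side tends to $\mathbb E[\Psi]$, which proves (4). Under the last hypothesis of the theorem, (4) holds for all $v$ and is linear in $v$. ∎

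*Proof of Corollary 1.* (i) We have $\int k_n'=0$, and $k_n$ is unimodal. Formula (10) and Stirling's inequality therefore give
$$|\partial_ah_n(x+a\mathbf 1)|\le\frac\omega2\int|k_n'|=\omega\,\frac{n^ne^{-n}}{(n-1)!}\le\omega\sqrt{\frac n{2\pi}} .$$
If $\|\tilde x-x\|\le a$, monotonicity gives $h_n(x-a\mathbf 1)\le h_n(\tilde x)\le h_n(x+a\mathbf 1)$. This yields the value of $\lambda_n$. The identity (12) holds for any two parameter values. With Lemma 1(iv), it gives
$$|R(\theta)-R(\tilde\theta)|\le\lambda_{2M}\sum_j\|z_{\theta,j}-z_{\tilde\theta,j}\|_1\le\lambda_{2M}MJ_1\|\theta-\tilde\theta\| .$$

(ii) Take $\tilde X$ from Lemma 4, and fix $n$ and a rational $a$. Both $t\mapsto\tilde X_t$ and $t\mapsto h_n(\tilde X_t+a\mathbf 1)$ are absolutely continuous. For almost every $t$, both are differentiable, and the first has derivative $\dot X_t$. Since $h_n$ is Lipschitz, $h_n'(\tilde X_t+a\mathbf 1;\dot X_t)$ exists at such $t$. Apply Fubini's theorem and take the countable union of the exceptional sets over $(n,a)$.

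(iii) We have $\Psi^2\le\omega^2N\|D\|^2/(2\pi)$. By Lemma 2(iii), $\mathbb E[N\|D\|^2]=\mathbb E[T\|D\|^2]$. By Lemma 2(i), $\mathbb E[T\mid\mathcal G]=KT/V(Y)\le M^2$, so the bound is finite if $J_2<\infty$.

For the Smith field, $D_j$ is a quadratic polynomial in $s_j-C_j^*\sim\mathcal N(0,\Sigma_{\theta_0})$. Its law does not depend on the site and has exponential tails. A union bound gives $\mathbb E\|D\|^4\le C\log^4(M+1)$. Since $\mathbb E[T^2]\le2M^2$, the Cauchy–Schwarz inequality completes the proof. ∎

### A.6 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* There is $b\in\mathbb R^M$ such that
$$\sum_jb_j=0,\qquad\sum_jb_js_j=0,\qquad B:=\sum_jb_js_js_j^\top\ne0 .$$
Otherwise every quadratic function would agree on the sites with an affine one. The restrictions of the affine functions would then form an algebra that contains the constants and separates the sites. This algebra would be all of $\mathbb R^M$, contradicting affine dependence.

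Put $\Sigma_t=\Sigma_0+tB$ and $\chi_t=-\frac12\operatorname{tr}(\Sigma_t^{-1}B)$. Then $\dot\chi_0=\frac12\operatorname{tr}(\Sigma_0^{-1}B\Sigma_0^{-1}B)>0$. Write $X_t$ for $X_{\Sigma_t}$. If there is a single winner for $\Sigma_t$, expanding the quadratic forms gives $b^\top X_t=\chi_t$. By Lemma 1(iii), this event has probability at least some $\varepsilon_0>0$ for all small $t$.

(i) Let $h(x)=1_{\{0<|b^\top x-\chi_0|<\delta\}}$. For $\delta$ small, $R(\Sigma_0)<\varepsilon_0/2$. But $R(\Sigma_t)\ge\varepsilon_0$ for all small $t\ne0$.

(ii) On the Banach space of bounded $\alpha$-Hölder functions on $\mathbb R$, consider the continuous linear forms
$$g\mapsto t^{-1}\,\mathbb E[g(b^\top X_t)-g(b^\top X_0)],\qquad t>0 .$$
Put $\delta_t=|\chi_t-\chi_0|/2$, which is of exact order $t$. The functions $g_t(r)=(\delta_t-|r-\chi_t|)_+^\alpha$ have bounded norms, and
$$\mathbb E[g_t(b^\top X_t)]\ge\varepsilon_0\delta_t^\alpha,\qquad \mathbb E[g_t(b^\top X_0)]\le\delta_t^\alpha\,\mathbb P(0<|b^\top X_0-\chi_0|<3\delta_t)=o(\delta_t^\alpha).$$
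So the norms of the linear forms are at least of order $t^{\alpha-1}$. The uniform boundedness principle gives one function $g$ on which they are unbounded along a sequence $t\downarrow0$. Take $h(x)=g(b^\top x)$. Then $h_n=h$, because $b^\top\mathbf 1=0$.

(iii) Put $\varepsilon=1/(M\max_j|b_j|)$ and
$$\rho(x)=\frac1M\sum_jx_j+\varepsilon\,|b^\top x-\chi_0| .$$
This function is convex and non-decreasing in each coordinate, and $\rho(x+a\mathbf 1)=\rho(x)+a$. So (5) applies to $A=\{\rho>0\}$ in every direction. Let $v$ be the direction $B$. We obtain
$$R'(\Sigma_0;v)+R'(\Sigma_0;-v)=2\varepsilon\,\mathbb E\Big[\frac{\tau^Ne^{-\tau}}{(N-1)!}\,|b^\top Dv|\,1_{\{b^\top X=\chi_0\}}\Big].$$
On $\{K=1\}$, we have $b^\top X=\chi_0$ and $b^\top Dv=\dot\chi_0>0$. The right side is therefore positive, and $R$ is not differentiable at $\Sigma_0$. ∎

*Proof of Proposition 3.* Each $\Lambda_j$ is $C^1$ and non-decreasing, and $\Lambda_j'>0$ wherever $\Lambda_j>0$. As $t>0$, we have $\sum_j\Lambda_j'(x_j)>0$ on $\{\Lambda=t\}$. Hence each line parallel to $\mathbf 1$ meets this level set exactly once.

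(i) Let $\rho$ be associated with $A=\{\Lambda>t\}$, so that $x^*=X-\rho(X)\mathbf 1$. By the implicit function theorem, $\rho$ is $C^1$, and
$$\partial_j\rho(X)=\frac{\Lambda_j'(x_j^*)}{\sum_k\Lambda_k'(x_k^*)} .$$
Since $Te^{\rho(X)}=\sum_je^{-x_j^*}$, Theorem 5 and (5) give the result.

(ii) The event $\{\Lambda(X)=t\}$ equals $\{\log V(Y)=\rho(X+(\log V(Y))\mathbf 1)\}$, which is null by Lemma 2(i). So the locally Lipschitz function $h=(\Lambda-t)_+$ is a.s. differentiable at $X$.

Choose $b\in(0,1)$ with $b>\max_j\beta\xi_j$. Both $h(x)$ and $\operatorname{lip}h(x)$ are at most $C\sum_j(1+e^{bx_j})$. The margins are standard Fréchet for every $\theta$, so this bound has a finite moment of any order $p<1/b$, uniformly in $\theta$. Theorem 4 and Proposition 1 complete the proof. ∎
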